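\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\I}{\mathcal I}
\newcommand{\Ipl}{\I^{+1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Resilient Submodular Maximization over Matroids with Feasible Queries:\\
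A $0.427$ Factor, and Full-Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximizing a nonnegative submodular function over a matroid of
rank $k$ on $n$ elements, when only independent sets can be queried and each
answer carries an adversarial error of size at most $\xi$. Our main result is
an algorithm whose output has expected value at least
$(\alpha_0-\eps)\OPT-3k\xi$, where
$\alpha_0=\frac59-\frac{2}{9\sqrt3}>0.4272$. For monotone objectives the
factor is $1-1/e$. The algorithm does not know $\xi$, and it makes
$O(nk\eps^{-2}\log(en/k))$ queries on every execution. The resilience theorem
of Aggarwal (2026) has non-monotone factor $1/e$, loss $8k\xi$ and
$\widetilde O(nk^2\eps^{-2})$ queries, some of them infeasible. To our
knowledge, the best earlier factor with feasible queries was about $0.4013$
(Quinn and Aggarwal, 2026), even for an exact oracle. The improvement comes
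from an exchange walk on two nested independent sets. The same walk gives a
full-bandit learner that plays only independent sets and has $\alpha_0$-regret
$O(n^{1/3}k^{2/3}T^{2/3})$ for stochastic or adversarial rewards with noisy
observations. We also show that a loss of order $k\xi$ cannot be avoided with
$o(n^2)$ feasible queries.
\end{abstract}

\section{Introduction}

A learner that chooses a set of items often sees only a noisy value of the
set it chose, and it can choose only sets that obey its constraint. The
offline version of this situation is
\[
\OPT:=\max_{S\in\I}f(S),
\]
where $M=(U,\I)$ is a matroid of rank $k$ on $n$ elements, $f$ is nonnegative
and submodular, and the oracle for $f$ has two defects. Its answers may be
wrong by up to $\xi$, and it may refuse sets outside $\I$.

\citet{Aggarwal2026} addressed the first defect. He proved that the Poisson
process of \citet{Kulik2026} returns expected value
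$(\alpha-\eps)\OPT-8k\xi$, with $\alpha=1/e$ in general and $\alpha=1-1/e$
for monotone $f$. That algorithm is given $\xi$ and makes
$O(nk^2\eps^{-2}\log n\log^2(1/\eps))$ queries. They lie in the family $\Ipl$
of independent sets with at most one element added. \citet{WanZhang2026}
addressed the second defect for monotone bandit rewards.
\citet{QuinnAggarwal2026} then handled both defects and raised the
non-monotone factor to about $0.4013$. If arbitrary sets may be queried, the
factor $2\sqrt3-3\approx0.4641$ is available \citep{AggarwalDu2026}. We ask
how much of this gap can be closed without leaving $\I$.

\paragraph{Resilient offline optimization.}
Put
\begin{equation}
\alpha_0:=\frac19\Bigl(5-\frac2{\sqrt3}\Bigr)=0.42725\ldots
\label{eq:alpha}
\end{equation}
For each $\eps\in(0,1/2]$ we give an algorithm that queries only independent
sets and returns $A_{\rm out}\in\I$ with
\[
\E[f(A_{\rm out})]\ge
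\begin{cases}
(\alpha_0-\eps)\OPT-3k\xi,&f\text{ non-monotone},\\[1mm]
(1-1/e-\eps)\OPT-3k\xi,&f\text{ monotone}
\end{cases}
\]
(Theorem~\ref{thm:main}). It always stops after
$O(nk\eps^{-2}\log(en/k))$ queries. It needs neither $\xi$ nor an estimate of
$\OPT$, and the oracle may change its answer when a query is repeated. For
budgets of this size the term $3k\xi$ is optimal up to a constant factor
(Proposition~\ref{prop:lower}).

\paragraph{A walk on two nested sets.}
A fractional base $x$ drives a random walk on pairs $X\subseteq Y$ of
independent sets. Element $i$ is proposed at rate $x_i$ and enters $X$ by a
matroid exchange. If it is proposed again while in $X$, it leaves $X$, in the
spirit of the spiteful drop of \citet{Kulik2026}. Dropping keeps every element
unlikely to be in $X$, but it wastes the elements that $x$ favors strongly.
When $x_i>1/2$, we therefore sometimes keep $i$ in the \emph{reserve}
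$Y\setminus X$. The output is $X$ together with a random part of the reserve.

We stop the walk at a random time, so that every bounded potential has almost
no drift. Two potentials are used. A potential of $X$ bounds the gain from
optimal elements that the walk is missing. The potential $f(Y)$ lets us
compare with the union of the optimum and a random \emph{subset} of $X$, which
loses less to non-monotonicity than the union with all of $X$. The
approximation factor then reduces to the maximum of a function of one variable
(Lemma~\ref{lem:coverage}).

\paragraph{Fewer queries without preprocessing.}
The shortfall of the output from $\alpha_0f(O)$ is bounded by a linear
function of $\one_O-x$ whose coefficients are expected marginals on
independent sets (Proposition~\ref{prop:linear}). So $x$ can be found by
online linear optimization. The drift identities also show that the sampled
marginals have weighted absolute sum $O(\OPT)$, where the trivial bound is
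$k\,\OPT$ (Lemma~\ref{lem:mass}). This saves a factor $k$ in the number of
updates, and one sample per coordinate suffices for each update.

\paragraph{Full-bandit learning.}
The walk never evaluates $f$, so it can also be run against changing rewards.
We obtain $\alpha_0$-regret at most $13(nk^2)^{1/3}T^{2/3}$ with every played
set independent (Theorem~\ref{thm:bandit}). This is the rate of
\citet{QuinnAggarwal2026} at a larger factor.

\section{Related Work}

\subsection{Submodular Maximization under Matroid Constraints}

With exact values on all sets, the optimal monotone factor is $1-1/e$
\citep{NW1978,CCPV2011}. For non-monotone objectives, the factor $1/e$ of
\citet{FNS2011} was raised in several steps to $0.401$ \citep{BF2024}. Recent
work on down-closed convex sets reaches $4/9$ \citep{AggarwalLu2026a} and
$2\sqrt3-3$ \citep{AggarwalDu2026}, using queries far outside the feasible
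region. We do not improve on these two factors in their unrestricted model.
No subexponential algorithm beats $8/17$ by a constant
\citep{FeldmanKuhnle2026}.

With gradient queries confined to a down-closed convex set,
\citet{AggarwalLu2026b} obtain about $0.4013$. Queries confined to $\I$ are a
further restriction, because independent rounding of a point of the matroid
polytope can produce dependent sets. See \citet{Zhang2019} and
\citet[Example 4.4]{QuinnAggarwal2026} for this obstruction.

Several of our tools come from earlier work. Exchange processes of this kind
are due to \citet{Ganz2026} and \citet{Kulik2026}. Driving them by a
fractional base, and measuring a marginal after the exchange partner is
removed, are ideas of \citet{WanZhang2026}. Our potential for $X$ is of the
non-oblivious type of \citet{FilmusWard2014}. The weights $4:4:1$ in
Lemma~\ref{lem:reserve} are those of the asymmetric form of double greedy
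\citep{BFNS2015,BF2024}, and \citet{AggarwalLu2026a,AggarwalLu2026b} use
comparisons along chains to obtain linear bounds. What we add is the two-level
walk, its analysis through two drift identities, and the bound on the sampled
marginals.

\subsection{Offline-to-Online Learning and Full-Bandit CMAB}

\citet{Nie2023} and \citet{Fourati2024} turn resilient offline algorithms into
learners for stochastic combinatorial multi-armed bandits (CMAB).
\citet{PedramfarAggarwal2024} instead reduce to online linear optimization.
\citet{QuinnAggarwal2026} call such a reduction a \emph{feasible
linearization} when its coefficients can be estimated from feasible plays, and
their regret bounds allow biased observations. In their terms,
Proposition~\ref{prop:linear} is a feasible linearization with a larger
factor. Table~\ref{tab:related} compares the guarantees for general matroids.

\begin{table}[ht]
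\centering
\caption{Full-bandit guarantees for general matroids. The first row is for
stochastic rewards and the others allow an oblivious adversary. The second row
assumes exact observations.}
\label{tab:related}
\small
\begin{tabular}{@{}lcccl@{}}
\toprule
Paper & Played sets & Monotone & Non-monotone & Regret\\
\midrule
\citet{Aggarwal2026} & $\Ipl$ & $1-1/e$ & $1/e$
 & $\widetilde O((nk^4)^{1/5}T^{4/5})$\\
\citet{WanZhang2026} & $\I$ & $1-1/e$ & --
 & $\widetilde O((nk^2)^{1/3}T^{2/3})$\\
\citet{QuinnAggarwal2026} & $\I$ & $1-1/e$ & $0.4013$
 & $O((nk^2)^{1/3}T^{2/3})$\\
\textbf{This work} & $\I$ & $1-1/e$ & $\mathbf{0.4272}$
 & $O((nk^2)^{1/3}T^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Resilience}
\label{sec:setup}

We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$, and
$f(i\mid S):=f(S+i)-f(S)$. The objective $f:2^U\to\mathbb R_{\ge0}$ is
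submodular: $f(i\mid S)\ge f(i\mid S')$ whenever $S\subseteq S'$ and
$i\notin S'$. The \emph{non-monotone case} makes no further assumption. For a
real $u$, let $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$.

The matroid is given by an independence oracle. We delete its loops and assume
$k\ge1$. Query bounds count value queries; running time is discussed in
Remark~\ref{rem:time}.

\subsection{Controlled Oracle}

A \emph{feasible $\xi$-controlled oracle} accepts a set $S\in\I$ and returns a
number $\widehat f(S)$ with
\[
|\widehat f(S)-f(S)|\le\xi .
\]
The answer may depend on everything that has happened so far. The persistent
oracles of \citet{Aggarwal2026}, restricted to $\I$, are a special case.

\subsection{Resilience Definition}

\begin{definition}[\citealp{Fourati2024}]
\label{def:resilience}
An algorithm with accuracy parameter $\eps$ is
$(\alpha,\beta,\gamma,\psi,\delta)$-resilient if, for all $\xi\ge0$ and every
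$\xi$-controlled oracle, it makes $O(\psi\eps^{-\beta}\log^\gamma(1/\eps))$
queries and returns an independent set of expected value at least
$(\alpha-\eps)\OPT-\delta\xi$.
\end{definition}

From now on $\alpha$ denotes $\alpha_0$ in the non-monotone case and $1-1/e$
in the monotone case.

\section{Algorithms and Exact-Oracle Guarantees}
\label{sec:algorithms}

This section constructs a sampler that maps a fractional base to a candidate
solution and to one marginal query per element.
Sections~\ref{sec:walk}--\ref{sec:comparison} treat the non-monotone case.

\subsection{Dummy Augmentation and Multilinear Extension}

Let $V$ consist of $U$ and $k$ dummy elements, and put $m:=|V|=n+k\le2n$. Call
$S\subseteq V$ independent if $S\cap U\in\I$ and $|S|\le k$, and set
$f(S):=f(S\cap U)$. This gives a matroid of rank $k$ with the same optimum, in
which every member of $\I$ extends to a base of equal value. Dummies are
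deleted before a set is queried, played or returned.

Let $P$ be the base polytope of this matroid. Its points have coordinate sum
$k$, so any two are within $\ell_1$-distance $2k$. There are no loops, and
there are two disjoint bases (the dummies, and any base of $M$). Hence the
average of all bases is a point of $P\cap(0,1)^V$.

For $v\in[0,1]^V$, the notation $R\sim v$ means that $R$ contains each $i$
independently with probability $v_i$. The multilinear extension is
$F(v):=\E_{R\sim v}f(R)$. Its derivative
$\partial_iF(v)=\E_{R\sim v}f(i\mid R-i)$ does not depend on $v_i$ and is
nonincreasing in $v$. Consequently,
\begin{equation}
\ip{\nabla F(v')}{v'-v}\le F(v')-F(v)\le\ip{\nabla F(v)}{v'-v}
\qquad(v\le v').
\label{eq:concave}
\end{equation}
We use the following two known results.

\begin{lemma}[{\citealp[Lemma 2.2]{BFNS2014}}]
\label{lem:bfns}
Let $h$ be nonnegative and submodular. If a random set $R$ contains each
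element with probability at most $q$, not necessarily independently, then
$\E h(R)\ge(1-q)h(\varnothing)$.
\end{lemma}

\begin{lemma}[\citealp{Brualdi1969}]
\label{lem:brualdi}
For bases $B,C$ of a matroid there is a bijection $\pi:C\to B$, equal to the
identity on $B\cap C$, such that $B-\pi(j)+j$ is a base for every $j\in C$.
\end{lemma}

\subsection{Balanced Exchanges}

Fix $x\in P$, and fix a distribution of a random base $C$ with $\E\one_C=x$.
Given an independent set $Y$, extend it to a base $B$ by a fixed rule. Draw
$C$, draw $J$ uniformly from $C$, and put $I=\pi(J)$ with $\pi$ from
Lemma~\ref{lem:brualdi}. Following \citet{WanZhang2026}, we call $(I,J)$ a
\emph{balanced exchange} for $Y$.

Let $I_j$ have the law of $I$ given $J=j$. If $x_j=0$, set $I_j=\pi(j)$ for
any fixed base $C$ containing $j$. By construction, $Y-I_j+j$ is independent
for every $j$, and
\begin{equation}
\Prb(J=j)=\frac{x_j}k\ \ (j\in V),\qquad
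\Prb(I=i)=\frac1k\ \ (i\in Y),\qquad
I_j=j\ \ (j\in Y).
\label{eq:balanced}
\end{equation}

\subsection{The Two-Level Walk}
\label{sec:walk}

Each element $i$ has four parameters, determined by $x_i$:
\begin{equation}
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|cccc}
 & d_i & \kappa_i & p_i & q_i\\ \hline
x_i\le\frac12 & 0 & \dfrac1{2(1-x_i)} & \dfrac{x_i}{1+x_i} & 0\\
x_i>\frac12 & 2x_i-1 & 1 & \dfrac{x_i(1-x_i)}{1-x_i+x_i^2}
 & \dfrac{x_i(2x_i-1)}{1-x_i+x_i^2}
\end{array}
\label{eq:parameters}
\end{equation}
In both rows $d_i\le x_i$, $\kappa_i\le1$ and $p_i+q_i\le x_i$, and
\begin{equation}
2\kappa_i(1-x_i)=1-d_i,\qquad
p_i=x_i(1-p_i-q_i),\qquad
(1-x_i)q_i=d_ip_i .
\label{eq:identities}
\end{equation}
A \emph{state} is a pair $X\subseteq Y$ with $Y$ independent. Its reserve is
$Z:=Y\setminus X$.

\begin{algorithm}[ht]
\caption{Two-level exchange walk (makes no value queries)}
\label{alg:walk}
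\begin{algorithmic}[1]
\Require $x\in P$, precision $\rho\in(0,1]$
\State Draw a base $C$ with $\E\one_C=x$
\State Place each $i\in C$ in $X$ with probability $p_i/x_i$, in $Z$ with
probability $q_i/x_i$, and otherwise in neither; set $Y\gets X\cup Z$
\State $L\gets\lceil2k^2/\rho\rceil$; draw $\tau$ uniformly from
$\{0,\ldots,L-1\}$
\For{$\tau$ steps}
  \State Draw a fresh balanced exchange $(I,J)$ for $Y$
  \If{$J\notin Y$}
    \State $X\gets X-I+J$ and $Y\gets Y-I+J$
  \ElsIf{$J\in X$}
    \State $X\gets X-J$
    \State With probability $1-d_J/x_J$, set $Y\gets Y-J$
    \Comment{otherwise $J$ joins the reserve}
  \EndIf
\EndFor
\State \Return $(X,Y)$
\end{algorithmic}
\end{algorithm}

The joint law of the state depends on the matroid, but the law of each single
element does not.

\begin{lemma}[Marginals of the walk]
\label{lem:marginals}
The returned state satisfies $\Prb(i\in X)=p_i$ and $\Prb(i\in Z)=q_i$ for
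every $i$.
\end{lemma}

\begin{proof}
Condition on the state before a step. By \eqref{eq:balanced}, for $i\in Y$ the
event $\{I=i,\ J\ne i\}$ has probability $(1-x_i)/k$, and on this event
$J\notin Y$. So the possible moves of $i$, and their probabilities, are
\begin{equation}
V\setminus Y\to X:\ \frac{x_i}k,\qquad
X\to Z:\ \frac{d_i}k,\qquad
X\to V\setminus Y:\ \frac{1-d_i}k,\qquad
Z\to V\setminus Y:\ \frac{1-x_i}k .
\label{eq:rates}
\end{equation}
These do not depend on the rest of the state. The last two identities in
\eqref{eq:identities} say that the probabilities $p_i,q_i$ are preserved by
one step. They hold initially, hence at all times.
\end{proof}

For a set $S$, define
\[
\Phi(S):=\int_0^1\frac{F(t\one_S)-f(\varnothing)}t\,dt,
\qquad
a_i(S):=\int_0^1\partial_iF(t\one_S)\,dt .
\]
Multilinearity and the chain rule give
\begin{equation}
\Phi(S+i)-\Phi(S-i)=a_i(S),\qquad
\sum_{i\in S}a_i(S)=f(S)-f(\varnothing).
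\label{eq:Phi}
\end{equation}
For a fixed state put $b_i:=f(i\mid Y-i)$ for all $i\in V$. For $j\notin Y$,
averaging over $I_j$, put
\begin{equation}
\bar a_j:=\E\,a_j(X-I_j)\ \ge\ a_j(X),\qquad
\bar b_j:=\E f(j\mid Y-I_j)\ \ge\ b_j .
\label{eq:bars}
\end{equation}
Both inequalities follow from submodularity. Finally, let $e_i:=1-d_i$ for
$i\in X$ and $e_i:=1-x_i$ for $i\in Z$.

\begin{lemma}[Two drift identities]
\label{lem:drift}
Define the following functions of the state:
\[
\Delta_1:=\sum_{j\notin Y}x_j\bar a_j-f(X)+f(\varnothing),\qquad
\Delta_2:=\sum_{j\notin Y}x_j\bar b_j-\sum_{i\in Y}e_ib_i .
\]
At the returned state, $|\E\Delta_1|\le\rho\,\OPT$ and
$|\E\Delta_2|\le\rho\,\OPT$.
\end{lemma}

\begin{proof}
Let $(X',Y')$ follow $(X,Y)$ by one step. In each of the cases $J\notin Y$,
$J\in X$ and $J\in Z$,
\[
\Phi(X')-\Phi(X)=\one[J\notin Y]\,a_J(X-I)-\one[I\in X]\,a_I(X).
\]
By \eqref{eq:balanced} and \eqref{eq:Phi}, the conditional expectation of this
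difference is $\Delta_1/k$. Likewise,
\[
f(Y')-f(Y)=\one[J\notin Y]\,f(J\mid Y-I)-\sum_{i\in Y}\one[i\notin Y']\,b_i ,
\]
which has conditional expectation $\Delta_2/k$ by \eqref{eq:rates}.

Let $(X_\ell,Y_\ell)$ be the state after $\ell$ steps. Since $\tau$ is uniform,
the expected increments telescope:
\[
\E\Delta_1=\frac kL\,\E[\Phi(X_L)-\Phi(X_0)],\qquad
\E\Delta_2=\frac kL\,\E[f(Y_L)-f(Y_0)].
\]
On independent sets $0\le f\le\OPT$. Adding elements one at a time in
\eqref{eq:Phi} then gives $|\Phi|\le k\,\OPT$ on independent sets. The claim
follows from $L\ge2k^2/\rho$.
\end{proof}

\subsection{The Candidate Solution and the Probes}
\label{sec:probes}

Given the returned state, define $z\in[0,1]^V$ by
\[
z_i=1\ \ (i\in X),\qquad z_i=\frac{2+3x_i}9\ \ (i\in Z),\qquad
z_i=0\ \ (i\notin Y).
\]
The \emph{candidate} is a set $A\sim z$. It is independent because
$A\subseteq Y$.

For each $j\in V$ we also draw a \emph{probe} $(c_j,R_j)$, consisting of a
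coefficient and a set not containing $j$. Below, $t$ is uniform on $[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $j\notin Y$, put $c_j=5/9$ and draw $I_j$. With probability $4/5$
take $R_j\sim t\one_{X-I_j}$, and otherwise take $R_j=Y-I_j$.
\item If $j\in X$, put $c_j=2\kappa_j/9$ and $R_j=Y-j$.
\item If $j\in Z$, put $c_j=4/9$. With probability $1-z_j$ draw
$R\sim(1-t)\one_X+tz$, and otherwise draw $R\sim(1-t)\one_Y+tz$. Take
$R_j=R-j$.
\end{enumerate}
The set $R_j+j$ lies in $Y-I_j+j$ in case (i), and in $Y$ in the other cases.
So $f(j\mid R_j)$ is a difference of values of two independent sets. Writing
\[
h_i(S):=\int_0^1\partial_iF\bigl((1-t)\one_S+tz\bigr)\,dt,
\]
we have $\E[c_jf(j\mid R_j)\mid X,Y]=G_j/9$, where
\begin{equation}
G_j:=
\begin{cases}
4\bar a_j+\bar b_j,&j\notin Y,\\
2\kappa_jb_j,&j\in X,\\
4(1-z_j)h_j(X)+4z_jh_j(Y),&j\in Z.
\end{cases}
\label{eq:G}
\end{equation}

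\subsection{Comparison with an Arbitrary Base}
\label{sec:comparison}

Fix a base $O$ and write $o=\one_O$. For a state and $t\in[0,1]$, define
\[
v^t_i:=
\begin{cases}
1,&i\in O,\\
1-\kappa_i(1-t),&i\in X\setminus O,\\
0,&\text{otherwise},
\end{cases}
\qquad
\Gamma:=4\int_0^1F(v^t)\,dt+f(O\cup Y),
\]
and let $W:=X\cup(O\cap Y)$. These objects appear only in the analysis. We
bound $\Gamma$ from below in expectation, and from above in every state.

\begin{lemma}[Value retained by the comparator]
\label{lem:coverage}
At the returned state, $\E\Gamma\ge(5-2/\sqrt3)f(O)$.
\end{lemma}

\begin{proof}
Let $R\sim v^t$ for a uniform $t$ with probability $4/5$, and let $R=O\cup Y$
otherwise. Then $R\supseteq O$ and $\E\Gamma=5\,\E f(R)$. For $i\notin O$,
Lemma~\ref{lem:marginals} gives
\[
5\,\Prb(i\in R)=4p_i\Bigl(1-\frac{\kappa_i}2\Bigr)+p_i+q_i
=(5-2\kappa_i)p_i+q_i .
\]
If $x_i\le1/2$, this equals
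\[
\frac{4x_i-5x_i^2}{1-x_i^2}=1-\frac{(2x_i-1)^2}{1-x_i^2}\le1 .
\]
If $x_i>1/2$, it equals
\[
\frac{2x_i-x_i^2}{1-x_i+x_i^2}
=\frac2{\sqrt3}-\frac{\bigl((1+\sqrt3)x_i-2\bigr)^2}{2\sqrt3\,(1-x_i+x_i^2)}
\le\frac2{\sqrt3}.
\]
Apply Lemma~\ref{lem:bfns} to the function $S\mapsto f(O\cup S)$ and the random
set $R\setminus O$.
\end{proof}

\begin{lemma}[Elements outside the reserve]
\label{lem:outside}
In every state,
\[
\Gamma-4\Delta_1-\Delta_2\le
4f(X)+4f(W)+f(Y)+\sum_{i\in Z}(1-x_i)b_i+\sum_{j\notin Z}G_j(o_j-x_j).
\]
\end{lemma}

\begin{proof}
Let $w^t$ agree with $v^t$ on $Y$ and vanish elsewhere. Since $\kappa_i\le1$,
we have $t\one_X\le w^t\le\one_W\le\one_Y$. By \eqref{eq:concave} and the
monotonicity of $\nabla F$,
\[
F(v^t)-F(w^t)\le\sum_{j\in O\setminus Y}\partial_jF(t\one_X),\qquad
f(W)-F(w^t)\ge(1-t)\sum_{i\in X\setminus O}\kappa_ib_i .
\]
Submodularity also gives $f(O\cup Y)\le f(Y)+\sum_{j\in O\setminus Y}b_j$.
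Integrate over $t$ and use \eqref{eq:bars} and \eqref{eq:G} to obtain
\[
\Gamma\le4f(W)+f(Y)+\sum_{j\notin Y}o_jG_j-\sum_{i\in X}(1-o_i)G_i .
\]
For $i\in X$, the first identity in \eqref{eq:identities} gives
$e_ib_i=(1-x_i)G_i$. Therefore
\[
4\Delta_1+\Delta_2=\sum_{j\notin Y}x_jG_j-\sum_{i\in X}(1-x_i)G_i
-\sum_{i\in Z}(1-x_i)b_i-4f(X)+4f(\varnothing).
\]
Subtract, and use $f(\varnothing)\ge0$.
\end{proof}

The next lemma accounts for the three set values in Lemma~\ref{lem:outside}.
It also absorbs the term $\sum_{i\in Z}(1-x_i)b_i$, which comes from evictions
out of the reserve.

\begin{lemma}[Elements of the reserve]
\label{lem:reserve}
In every state,
\[
4f(X)+4f(W)+f(Y)+\sum_{i\in Z}(1-x_i)b_i\le9F(z)+\sum_{i\in Z}G_i(o_i-x_i).
\]
\end{lemma}

\begin{proof}
Since $X\subseteq W\subseteq Y$ and $z\le\one_Y$, we have
$h_i(X)\ge h_i(W)\ge h_i(Y)\ge b_i$. Also
$F(z)-f(S)=\ip{h(S)}{z-\one_S}$ for every set $S$. Hence, with all sums over
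$i\in Z$,
\begin{align*}
F(z)-f(X)&=\sum z_ih_i(X),\\
F(z)-f(Y)&=-\sum(1-z_i)h_i(Y),\\
F(z)-f(W)&\ge\sum\bigl[(1-o_i)z_ih_i(Y)-o_i(1-z_i)h_i(X)\bigr]
=\sum\bigl[z_ih_i(Y)-\tfrac14o_iG_i\bigr].
\end{align*}
Add these with weights $4,1,4$ and use $b_i\le h_i(Y)$. The right side of the
lemma minus its left side is then at least
\[
\sum_{i\in Z}\bigl[4z_ih_i(X)+(5z_i-2+x_i)h_i(Y)-x_iG_i\bigr].
\]
Expand $G_i$. The coefficients of $h_i(X)$ and $h_i(Y)$ add up to
$9z_i-2-3x_i=0$. The coefficient of $h_i(X)$ is
\[
4z_i-4x_i(1-z_i)=\tfrac49\,(2-4x_i+3x_i^2)>0 .
\]
Each summand is therefore a positive multiple of $h_i(X)-h_i(Y)\ge0$.
\end{proof}

\subsection{The Linear Guarantee}

In the monotone case we use a simpler sampler. Start from any base $Y$, draw
$\tau$ as in Algorithm~\ref{alg:walk}, and perform $\tau$ balanced exchanges
$Y\gets Y-I+J$. The candidate is $A=Y$. The probe of $j$ has $c_j=1-1/e$ and
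$R_j\sim t\one_{Y-I_j}$, where $t$ has density $e^{t-1}/(1-1/e)$ on $[0,1]$.
This is a time-homogeneous form of the construction of \citet{WanZhang2026}.
We include its short analysis because the query bound relies on it.

In both cases the sampler does not access $f$, the sets $A$ and $R_j+j$ are
independent, and $0\le c_j\le2/3$. Define
\[
g_j(x):=\E[c_jf(j\mid R_j)]\qquad(j\in V).
\]

\begin{proposition}[Linear guarantee]
\label{prop:linear}
For every $x\in P$, $\rho\in(0,1]$ and base $O$,
\begin{equation}
\alpha f(O)-\E f(A)\le\ip{g(x)}{\one_O-x}+\rho\,\OPT .
\label{eq:linear}
\end{equation}
In the monotone case, moreover, $\ip{g(x)}x\le2\,\OPT$.
\end{proposition}

\begin{proof}
\emph{Non-monotone case.} Lemmas~\ref{lem:outside} and~\ref{lem:reserve} give
\[
\Gamma\le9F(z)+\ip G{\one_O-x}+4\Delta_1+\Delta_2 .
\]
Take expectations, apply Lemmas~\ref{lem:drift} and~\ref{lem:coverage}, and
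divide by $9$.

\emph{Monotone case.} Insert the weight $e^{t-1}$ in the integrals defining
$\Phi$ and $a_i$. The first identity in \eqref{eq:Phi} and the bound
$|\Phi|\le k\,\OPT$ still hold. For fixed $Y$ put $\phi(t):=F(t\one_Y)$ and
$G_j:=\E\,a_j(Y-I_j)\ge a_j(Y)$, so that $g(x)=\E G$. By
\eqref{eq:balanced}, $k$ times the expected increment of $\Phi(Y)$ is
\[
\Delta:=\ip Gx-\sum_{i\in Y}a_i(Y)=\ip Gx-\int_0^1e^{t-1}\phi'(t)\,dt .
\]
Telescoping as in Lemma~\ref{lem:drift} gives $|\E\Delta|\le\rho\,\OPT$. Since
$\phi'\ge0$, the integral is at most $f(Y)$. This proves
$\ip{g(x)}x\le2\,\OPT$.

Monotonicity and \eqref{eq:concave} give
$\sum_{j\in O}\partial_jF(t\one_Y)\ge f(O)-\phi(t)$. Therefore
\[
\ip G{\one_O-x}+\Delta\ge\int_0^1e^{t-1}\bigl(f(O)-\phi(t)-\phi'(t)\bigr)dt
=(1-1/e)f(O)-f(Y)+f(\varnothing)/e .
\]
Taking expectations proves \eqref{eq:linear}.
\end{proof}

\section{Robustness of the Main Algorithm}
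\label{sec:robustness}

We now update $x$ from inexact answers to the probes. Let
\[
\Ent(x):=-\sum_{i\in V}\bigl[x_i\ln x_i+(1-x_i)\ln(1-x_i)\bigr],\qquad
\Lambda:=k\ln(em/k).
\]
By concavity, $0\le\Ent\le\Lambda$ on $P$.

\begin{algorithm}[ht]
\caption{Resilient maximization with feasible queries}
\label{alg:main}
\begin{algorithmic}[1]
\Require accuracy $\eps\in(0,1/2]$
\State $\eta\gets\eps/7$, \ $N\gets\lceil3\Lambda/\eta^2\rceil$, \
$\theta_0\gets0$, \ $K_0\gets0$
\For{$s=1,\ldots,N$}
  \State Let $x^s$ maximize $\ip{\theta_{s-1}}x+(K_{s-1}/\eta)\Ent(x)$ over $P$
  \State Run the sampler at $x^s$ with $\rho=\eta$ to get a candidate $A_s$
  and probes $(c_j,R_j)$
  \State $\widehat g^s_j\gets c_j\bigl(\widehat f(R_j+j)-\widehat f(R_j)\bigr)$
  for $j\in U$, and $\widehat g^s_j\gets0$ for dummies
  \State Clip each coordinate of $\widehat g^s$ to $[-K_{s-1},K_{s-1}]$ to
  obtain $\widetilde g^s$
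  \State $\theta_s\gets\theta_{s-1}+\widetilde g^s$, \
  $K_s\gets\max\{K_{s-1},\|\widehat g^s\|_\infty\}$
\EndFor
\State \Return $A_{\rm out}=A_s\cap U$ for a uniformly random
$s\in\{1,\ldots,N\}$
\end{algorithmic}
\end{algorithm}

\subsection{The Total Size of the Sampled Marginals}

\begin{lemma}[Elementary variation bounds]
\label{lem:variation}
Let $S$ be independent. Then:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{j\notin S}f(j\mid S)^-\le\OPT$ and
$\sum_{i\in S}f(i\mid S-i)^+\le\OPT$;
\item if $0\le v\le v'\le\one_S$, $t$ is uniform on $[0,1]$, and
$R\sim(1-t)v+tv'$, then
\[
\sum_i(v'_i-v_i)\,\E|f(i\mid R-i)|\le2\,\OPT .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each sum let $Q$ index the nonzero terms. By submodularity, the first
sum is at most $f(S)-f(S\cup Q)$ and the second is at most
$f(S)-f(S\setminus Q)$. Both are at most $\OPT$ because $f\ge0$.

(b) Consider a chain from $S_0$ to $S_1\subseteq S$ that adds one element at a
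time, and let $Q$ be the set of elements that increase $f$ when added. By
submodularity, the increases total at most $f(S_0\cup Q)-f(S_0)$. So the
absolute changes total at most
\[
2\bigl(f(S_0\cup Q)-f(S_0)\bigr)-\bigl(f(S_1)-f(S_0)\bigr)\le2\,\OPT .
\]
Now take independent uniform $u_i\in[0,1]$. As $t$ runs from $0$ to $1$, the
sets $\{i:u_i\le(1-t)v_i+tv'_i\}$ almost surely form such a chain. Element $i$
is added with probability $v'_i-v_i$, at a uniform time that is independent of
the other $u_j$. The sum in (b) is thus the expected total absolute change.
\end{proof}

Part (a) says nothing about positive marginals outside a set, or negative
marginals inside it. In a particular state these can total $k\,\OPT$. The
drift identities show that they are small on average.

\begin{lemma}[Probe mass]
\label{lem:mass}
For every $x\in P$ and $\rho\in(0,1]$,
\[
\E\sum_{j\in V}x_j(1-x_j)\,c_j\,|f(j\mid R_j)|\le5\,\OPT .
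\]
\end{lemma}

\begin{proof}
In the monotone case all marginals are nonnegative, so the sum is at most
$\ip{g(x)}x\le2\,\OPT$. In the non-monotone case we split the probes into
three groups.

\emph{Step 1: the first branch of (i).} We can write $R_j=S-I_j$ with
$S\sim t\one_X$. By submodularity $f(j\mid S-I_j)^-\le f(j\mid S)^-$. Using
$|u|=u+2u^-$, Lemma~\ref{lem:variation}(a) and the bound on $\E\Delta_1$, we
get
\[
\E\sum_{j\notin Y}x_j|f(j\mid S-I_j)|
\le\E\sum_{j\notin Y}x_j\bar a_j+2\,\OPT\le4\,\OPT .
\]
The branch probability times $c_j$ is $4/9$, so this group contributes at most
$\frac{16}9\OPT$.

\emph{Step 2: the second branch of (i), and (ii).} Use $|u|=u+2u^-$ outside
$Y$ and $|u|=-u+2u^+$ inside $Y$. Since $x_j,e_i\in[0,1]$,
\[
\E\Bigl[\sum_{j\notin Y}x_j|f(j\mid Y-I_j)|+\sum_{i\in Y}e_i|b_i|\Bigr]
\le\E\Bigl[\Delta_2+2\sum_{j\notin Y}b_j^-+2\sum_{i\in Y}b_i^+\Bigr]
\le5\,\OPT .
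\]
For $j\notin Y$ the branch probability times $c_j$ is $1/9$, and for $i\in X$
we have $(1-x_i)c_i=e_i/9$. This group contributes at most $\frac59\OPT$.

\emph{Step 3: case (iii).} For $j\in Z$ we have $2/9\le z_j\le5/9$ and
$x_j(1-x_j)\le1/4$. Hence
\[
x_j(1-x_j)(1-z_j)\le z_j,\qquad x_j(1-x_j)z_j\le1-z_j .
\]
Apply Lemma~\ref{lem:variation}(b) with $(v,v')=(\one_X,z)$ to the first
branch and with $(v,v')=(z,\one_Y)$ to the second. This group contributes at
most $\frac49\cdot4\,\OPT$.

The three contributions add up to at most $\frac{37}9\OPT$.
\end{proof}

\subsection{An Update That Needs No Scale}

Algorithm~\ref{alg:main} follows the regularized leader, with the clipping
device of \citet{Cutkosky2019} for vectors of unknown size. We prove the form
of its guarantee that fits Lemma~\ref{lem:mass}.

\begin{lemma}[Linear regret]
\label{lem:ftrl}
For every sequence $\widehat g^1,\ldots,\widehat g^N$ and every $o\in P$,
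\[
\sum_{s=1}^N\ip{\widehat g^s}{o-x^s}\le
\Bigl(\frac\Lambda\eta+2k\Bigr)K_N
+\eta\sum_{s=1}^N\sum_jx^s_j(1-x^s_j)|\widehat g^s_j| .
\]
\end{lemma}

\begin{proof}
Put $\lambda_s=K_{s-1}/\eta$ and
$\Psi_\lambda(\theta)=\max_{y\in P}\{\ip\theta y+\lambda\Ent(y)\}$. We claim
\begin{equation}
\Psi_{\lambda_s}(\theta_s)-\Psi_{\lambda_s}(\theta_{s-1})
\le\ip{\widetilde g^s}{x^s}+\eta\sum_jx^s_j(1-x^s_j)|\widehat g^s_j| .
\label{eq:step}
\end{equation}
If $\lambda_s=0$, then $\widetilde g^s=0$ and the claim is clear. Otherwise,
drop the index $s$ from $\lambda_s$, $x^s$ and $\widetilde g^s$. The binary
entropy has infinite slope at $0$ and $1$, and $P$ meets $(0,1)^V$. So
$x\in(0,1)^V$, and first-order optimality gives
\[
\ip{\theta_{s-1}}y+\lambda\Ent(y)\le
\Psi_\lambda(\theta_{s-1})-\lambda\sum_j\kl(y_j,x_j)\qquad(y\in P),
\]
where $\kl$ is the binary relative entropy. The left side of \eqref{eq:step}
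is therefore at most
\[
\sum_j\max_{y\in[0,1]}\bigl\{\widetilde g_jy-\lambda\,\kl(y,x_j)\bigr\}
=\lambda\sum_j\ln\bigl(1-x_j+x_je^{\widetilde g_j/\lambda}\bigr)
\le\ip{\widetilde g}x+\frac1\lambda\sum_jx_j(1-x_j)\widetilde g_j^{\,2}.
\]
The last step applies $e^u\le1+u+u^2$ for $|u|\le1$ to a centered Bernoulli
variable times $\widetilde g_j/\lambda$. Since
$|\widetilde g_j|/\lambda\le\eta\le1$ and
$|\widetilde g_j|\le|\widehat g^s_j|$, this proves \eqref{eq:step}.

Raising $\lambda_s$ to $\lambda_{s+1}$ increases $\Psi$ by at most
$(\lambda_{s+1}-\lambda_s)\Lambda$. Also $\Psi_0(0)=0$ and
$\Psi_{\lambda_N}(\theta_N)\ge\ip{\theta_N}o$. Summing \eqref{eq:step} gives
\[
\sum_s\ip{\widetilde g^s}{o-x^s}\le\frac{\Lambda K_N}\eta
+\eta\sum_s\sum_jx^s_j(1-x^s_j)|\widehat g^s_j| .
\]
Finally, $\|\widehat g^s-\widetilde g^s\|_\infty\le K_s-K_{s-1}$ and
$\|o-x^s\|_1\le2k$. So clipping costs at most $2kK_N$ in total.
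\end{proof}

\subsection{Combining the Pieces: The Resilience Theorem}

\begin{theorem}[Resilience with feasible queries]
\label{thm:main}
Let $f$ be nonnegative and submodular, let $M=(U,\I)$ be a matroid of rank
$k\ge1$ on $n$ elements, and let $\eps\in(0,1/2]$. For every $\xi\ge0$ and
every feasible $\xi$-controlled oracle, Algorithm~\ref{alg:main}, run with the
sampler for the respective case, returns $A_{\rm out}\in\I$ with
\[
\E[f(A_{\rm out})]\ge
\begin{cases}
\bigl(\frac59-\frac2{9\sqrt3}-\eps\bigr)\OPT-3k\xi,&f\text{ non-monotone},\\[1mm]
(1-1/e-\eps)\OPT-3k\xi,&f\text{ monotone}.
\end{cases}
\]
It is not given $\xi$. On every execution it makes
$O(nk\eps^{-2}\log(en/k))$ queries, all in $\I$. In particular, it is
$(\alpha,\,2,\,0,\,nk\log(en/k),\,3k)$-resilient.
\end{theorem}

\begin{proof}
The algorithm makes $2nN$ queries, each to the real part of an independent set
$R_j$ or $R_j+j$. This gives the claims about queries.

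Let $O$ be an optimal base. Let $g^s$ be the vector of the true values
$c_jf(j\mid R_j)$ in iteration $s$. Since $c_j\le2/3$, on every execution
\begin{equation}
\|\widehat g^s-g^s\|_\infty\le\tfrac43\xi,\qquad
K_N\le\tfrac23\OPT+\tfrac43\xi .
\label{eq:bias}
\end{equation}
The point $x^s$ is determined by the history before iteration $s$, and the
sampler uses fresh randomness. Hence Proposition~\ref{prop:linear} and
Lemma~\ref{lem:mass} hold conditionally on that history, and $g^s$ has
conditional mean $g(x^s)$. Proposition~\ref{prop:linear} and \eqref{eq:bias}
give
\[
\alpha\,\OPT-\E f(A_{\rm out})\le
\eta\,\OPT+\tfrac83k\xi+\frac1N\,\E\sum_{s=1}^N\ip{\widehat g^s}{\one_O-x^s}.
\]
Lemma~\ref{lem:mass} and \eqref{eq:bias} give
\[
\E\sum_jx^s_j(1-x^s_j)|\widehat g^s_j|\le5\,\OPT+\tfrac43k\xi .
\]
Since $k\le\Lambda$, we have $(\Lambda/\eta+2k)/N\le\eta$. By
Lemma~\ref{lem:ftrl}, therefore,
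\begin{align*}
\alpha\,\OPT-\E f(A_{\rm out})
&\le\eta\,\OPT+\tfrac83k\xi
+\eta\bigl(\tfrac23\OPT+\tfrac43\xi\bigr)
+\eta\bigl(5\,\OPT+\tfrac43k\xi\bigr)\\
&\le\tfrac{20}3\eta\,\OPT+\tfrac83(1+\eta)k\xi .
\end{align*}
With $\eta=\eps/7\le1/14$, this is at most
$\frac{20}{21}\eps\,\OPT+\frac{20}7k\xi$.
\end{proof}

\begin{remark}[Running time]
\label{rem:time}
A point of $P$ can be written as a convex combination of bases in polynomial
time \citep{Cunningham1984}, and the bijection in Lemma~\ref{lem:brualdi} is a
perfect matching in the exchange graph. The concave program for $x^s$ need
only be solved approximately. Indeed, Lemma~\ref{lem:ftrl} holds for arbitrary
vectors $\widehat g^s$. If the sampler is run at a point of $P$ within
$\ell_1$-distance $\eta/10$ of $x^s$, the lemma holds for these points with an
extra $\eta K_N/5$ per iteration. The slack at the end of the proof above
absorbs this. The algorithm thus runs in time polynomial in $n$, $1/\eps$ and
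the length of the oracle's answers.
\end{remark}

\subsection{The Loss Must Be Linear in the Rank}

\citet{Aggarwal2026} notes that his analysis does not show a loss of order
$k\xi$ to be necessary. A hidden-set argument, in the style of
\citet{HorelSinger2016} and \citet{HassidimSinger2017}, shows this for the
query budgets considered there and here. It also covers queries in $\Ipl$.

\begin{proposition}[Sensitivity lower bound]
\label{prop:lower}
Let $M$ be the uniform matroid of rank $k$ on $n\ge2$ elements, and let
$\xi=1/(2k)$. Suppose a randomized algorithm makes at most $Q$ queries, all in
$\Ipl$. Then there are a monotone modular $f$ with $\OPT=1$ and a persistent
oracle with error at most $\xi$ such that
\[
\E f(A_{\rm out})\le\frac kn+\frac{Qk^4}{n^2}.
\]
Hence, for fixed $k$ and $Q=o(n^2)$, a guarantee of the form
$\beta\,\OPT-\delta\xi$ requires $\delta\ge2\beta k-o(1)$ as $n\to\infty$.
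\end{proposition}

\begin{proof}
Choose a $k$-set $O$ uniformly and let $f(S)=|S\cap O|/k$. The oracle answers
$1/(2k)$ if $|S\cap O|\le1$, and answers $f(S)$ otherwise. Fix the algorithm's
random seed and run it with the constant answer $1/(2k)$. The resulting
queries and output do not depend on $O$, so this output has expected value at
most $k/n$. Each query has at most $k+1$ elements, and so meets $O$ at least
twice with probability at most $\binom{k+1}2(k/n)^2\le k^4/n^2$. If no query
does, the true execution is the same as this one. Since $f\le1$, the bound
holds on average over $O$, and thus for some $O$.
\end{proof}

\section{Offline-to-Online CMAB}
\label{sec:cmab}

\subsection{The Online Model}

An oblivious adversary fixes nonnegative submodular functions
$f_1,\ldots,f_T$ that are at most $1$ on $\I$. In round $s$ the learner plays
$S_s\in\I$ and sees one number $r_s\in[0,1]$. Given the past and the learner's
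random choices in that round, $r_s$ has mean $f_s(S_s)$. The $\alpha$-regret is
\[
R_\alpha(T):=\alpha\max_{O\in\I}\sum_{s=1}^Tf_s(O)-\E\sum_{s=1}^Tf_s(S_s).
\]
The stochastic model of \citet{Aggarwal2026} is the case $f_1=\cdots=f_T$,
except that here exploration must also stay in $\I$.

\subsection{Regret Bounds}

Explore-then-commit applied to Theorem~\ref{thm:main} would give the horizon
exponent $4/5$. Using Proposition~\ref{prop:linear} directly gives $2/3$. The
learner below is a known-horizon simplification of that of
\citet{QuinnAggarwal2026}, from whom we take the square-root regularizer and
the exponent $3/4$ in the probing probabilities. The new part of the theorem
is the factor $\alpha_0$.

\begin{theorem}[Full-bandit learning with feasible plays]
\label{thm:bandit}
For every matroid and horizon $T$, there is a learner that plays only
independent sets and has
\[
R_{\alpha_0}(T)\le13\,(nk^2)^{1/3}T^{2/3}.
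\]
For monotone rewards, the monotone sampler gives the same bound for
$R_{1-1/e}(T)$.
\end{theorem}

\begin{proof}
If $T<mk^2$, the bound follows from $R_\alpha(T)\le T$. Otherwise put
\[
\gamma=(mk^2/T)^{1/3}\le1,\qquad \eta=\tfrac12\sqrt{\gamma/(kT)},\qquad
\rho=1/T .
\]

\emph{The learner.} Let $\ell^1,\ldots,\ell^{s-1}$ be the loss vectors recorded
so far, and let $\theta_{s-1}$ be their sum. In round $s$, let $x^s$ attain
$\Psi(\theta_{s-1})$, where
\[
\Psi(\theta):=\min_{y\in P}\Bigl\{\ip\theta y-\frac2\eta\sum_j\sqrt{y_j}\Bigr\}.
\]
All coordinates of $x^s$ are positive, because the square root has infinite
slope at $0$. Run the sampler at $x^s$. With probability $1-\gamma$, play the
candidate and record $\ell^s=0$. Otherwise draw $j$ with probability
$\nu_j\propto(x^s_j)^{3/4}$, and draw a uniform sign $\sigma$. Play $R_j+j$ if
$\sigma=1$ and $R_j$ if $\sigma=-1$. Record the vector $\ell^s$ that vanishes
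outside coordinate $j$ and has
\[
\ell^s_j=\frac{4/3-2c_j\sigma r_s}{\gamma\nu_j}
\in\Bigl[0,\frac8{3\gamma\nu_j}\Bigr].
\]

\emph{Moments.} Let $g^s$ now denote the vector $g(x^s)$ of
Proposition~\ref{prop:linear} for $f_s$. Conditionally on the past,
$\E\ell^s_j=4/3-g^s_j$ for each $j$. By H\"older's inequality,
\begin{equation}
\E\sum_j(x^s_j)^{3/2}(\ell^s_j)^2
\le\frac{64}{9\gamma}\Bigl(\sum_j(x^s_j)^{3/4}\Bigr)^2
\le\frac{64}{9\gamma}\,m^{1/2}k^{3/2}.
\label{eq:second-moment}
\end{equation}

\emph{Linear regret.} Write $x=x^s$ and $\ell=\ell^s$. First-order optimality
gives
\[
\Psi(\theta_s)-\Psi(\theta_{s-1})
\ge\min_{y\ge0}\sum_j\Bigl[\ell_jy_j
+\frac{(\sqrt{y_j}-\sqrt{x_j})^2}{\eta\sqrt{x_j}}\Bigr]
\ge\ip\ell x-\eta\sum_jx_j^{3/2}\ell_j^2 .
\]
For the second inequality, use $\ell_j\ge0$ and
$y_j\ge x_j+2\sqrt{x_j}(\sqrt{y_j}-\sqrt{x_j})$, and minimize the resulting
quadratic. For any base $O$ we have $\Psi(\theta_T)\le\ip{\theta_T}{\one_O}$,
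and $\Psi(0)\ge-2\sqrt{mk}/\eta$. The shift by $4/3$ cancels, because $x^s$
and $\one_O$ have the same coordinate sum. Summing over $s$ and using
\eqref{eq:second-moment},
\[
\E\sum_s\ip{g^s}{\one_O-x^s}=\E\sum_s\ip{\ell^s}{x^s-\one_O}
\le\frac{2\sqrt{mk}}\eta+\frac{64\eta T}{9\gamma}m^{1/2}k^{3/2}
=\Bigl(4+\frac{32}9\Bigr)\gamma T .
\]

\emph{Total regret.} Let $O$ be the best fixed set, padded with dummies to a
base. Apply \eqref{eq:linear} to $f_s$ in each round. The error terms total at
most $\rho T=1$, and exploration costs at most $\gamma$ per round. Hence
$R_\alpha(T)\le9\gamma T+1$. The stated bound follows from $m\le2n$.
\end{proof}

\section{Conclusion}

An exchange walk with a reserve gives the factor
$\frac59-\frac2{9\sqrt3}>0.427$ for non-monotone submodular maximization over
any matroid, using inexact values of independent sets only. It needs
$\widetilde O(nk\eps^{-2})$ queries, loses $3k\xi$ to adversarial error, and
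keeps its factor under full-bandit feedback with $T^{2/3}$ regret. The order
of the error term is optimal for this query budget. We do not claim that the
non-monotone factor or the query bound is optimal. In particular, a gap
remains between $\alpha_0$ and the factor $2\sqrt3-3$ known for unrestricted
queries.

\begin{thebibliography}{99}
\small

\bibitem[Aggarwal(2026)]{Aggarwal2026}
V.~Aggarwal. Adversarial resilience of Poisson-process submodular maximization
over matroids, and full-bandit learning. arXiv:2608.12134, 2026.

\bibitem[Aggarwal and Du(2026)]{AggarwalDu2026}
V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline
non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

\bibitem[Aggarwal and Lu(2026a)]{AggarwalLu2026a}
V.~Aggarwal and Y.~Lu. Geometry-dependent online and offline approximation for
non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

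\bibitem[Aggarwal and Lu(2026b)]{AggarwalLu2026b}
V.~Aggarwal and Y.~Lu. Online non-monotone DR-submodular maximization beyond
$1/e$ with feasible gradient queries. arXiv:2609.02145, 2026.

\bibitem[Brualdi(1969)]{Brualdi1969}
R.~A. Brualdi. Comments on bases in dependence structures.
\emph{Bull. Austral. Math. Soc.}, 1:161--167, 1969.

\bibitem[Buchbinder and Feldman(2024)]{BF2024}
N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new
bounds for DR-submodular functions. In \emph{STOC}, 2024.

\bibitem[Buchbinder et~al.(2014)]{BFNS2014}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. Submodular maximization
with cardinality constraints. In \emph{SODA}, 2014.

\bibitem[Buchbinder et~al.(2015)]{BFNS2015}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time
$(1/2)$-approximation for unconstrained submodular maximization.
\emph{SIAM J. Comput.}, 44(5), 2015.

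\bibitem[C\u{a}linescu et~al.(2011)]{CCPV2011}
G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone
submodular function subject to a matroid constraint.
\emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[Cunningham(1984)]{Cunningham1984}
W.~H. Cunningham. Testing membership in matroid polyhedra.
\emph{J. Combin. Theory Ser. B}, 36(2), 1984.

\bibitem[Cutkosky(2019)]{Cutkosky2019}
A.~Cutkosky. Artificial constraints and hints for unbounded online learning.
In \emph{COLT}, 2019.

\bibitem[Feldman and Kuhnle(2026)]{FeldmanKuhnle2026}
M.~Feldman and A.~Kuhnle. Stronger hardness for submodular maximization subject
to a matroid constraint. arXiv:2610.07387, 2026.

\bibitem[Feldman et~al.(2011)]{FNS2011}
M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for
submodular maximization. In \emph{FOCS}, 2011.

\bibitem[Filmus and Ward(2014)]{FilmusWard2014}
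Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via
non-oblivious local search. \emph{SIAM J. Comput.}, 43(2), 2014.

\bibitem[Fourati et~al.(2024)]{Fourati2024}
F.~Fourati, M.-S. Alouini, and V.~Aggarwal. Federated combinatorial multi-agent
multi-armed bandits. In \emph{ICML}, 2024.

\bibitem[Ganz Rozenman et~al.(2026)]{Ganz2026}
A.~Ganz Rozenman, A.~Kulik, R.~Schwartz, and M.~Singh. A Poisson process for
submodular maximization. arXiv:2605.03071, 2026.

\bibitem[Hassidim and Singer(2017)]{HassidimSinger2017}
A.~Hassidim and Y.~Singer. Submodular optimization under noise.
In \emph{COLT}, 2017.

\bibitem[Horel and Singer(2016)]{HorelSinger2016}
T.~Horel and Y.~Singer. Maximization of approximately submodular functions.
In \emph{NeurIPS}, 2016.

\bibitem[Kulik et~al.(2026)]{Kulik2026}
A.~Kulik, T.~Oliveira, R.~Schwartz, and M.~Singh. If it is good then drop it --
a spiteful Poisson process for submodular maximization. arXiv:2608.05062, 2026.

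\bibitem[Nemhauser and Wolsey(1978)]{NW1978}
G.~L. Nemhauser and L.~A. Wolsey. Best algorithms for approximating the maximum
of a submodular set function. \emph{Math. Oper. Res.}, 3(3), 1978.

\bibitem[Nie et~al.(2023)]{Nie2023}
G.~Nie, Y.~Y. Nadew, Y.~Zhu, V.~Aggarwal, and C.~J. Quinn. A framework for
adapting offline algorithms to solve combinatorial multi-armed bandit problems
with bandit feedback. In \emph{ICML}, 2023.

\bibitem[Pedramfar and Aggarwal(2024)]{PedramfarAggarwal2024}
M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel
framework with applications to stationary and non-stationary DR-submodular
optimization. In \emph{NeurIPS}, 2024.

\bibitem[Quinn and Aggarwal(2026)]{QuinnAggarwal2026}
C.~J. Quinn and V.~Aggarwal. Approximation regret for combinatorial bandits via
feasible linearizations. arXiv:2612.26992, 2026.

\bibitem[Wan and Zhang(2026)]{WanZhang2026}
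Z.~Wan and Z.~Zhang. Bandit submodular maximization under matroid constraints:
Learning compressed exchange policy. arXiv:2608.24627, 2026.

\bibitem[Zhang et~al.(2019)]{Zhang2019}
M.~Zhang, L.~Chen, H.~Hassani, and A.~Karbasi. Online continuous submodular
maximization: From full-information to bandit feedback.
In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
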